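# The Oracle Property of Composite Quantile Regression with Large Groups at the Testing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies composite quantile regression (CQR) with $N$ observations and $G\to\infty$ groups of at most $d$ variables, of which $g$ are relevant. We construct a polynomial-time estimator that equals the oracle CQR estimator with probability tending to one whenever every relevant group has squared norm at least a constant multiple of $(\sqrt{d\log G}+\log G)/N$. For $g\le G/2$, this order is minimax optimal. The earlier results known to us for correlated high-dimensional designs need at least $(d+\log G)/N$.

We assume i.i.d. sub-Gaussian predictors with an unknown, well-conditioned covariance matrix, and independent i.i.d. errors whose density is bounded below near the fitted quantiles. Gaussian predictors require $N\gtrsim g(d+\log G)$. Other predictors require $N\gtrsim g^2(d+\log G)^2\log N$ and a locally Lipschitz density. If the density is continuous at those quantiles, contrasts are asymptotically normal when the number of relevant variables is bounded, or when it is $o(N)$ and the predictors are Gaussian.

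Keywords: Composite quantile regression, factor selection, forward–backward search, minimax lower bound, oracle property.

## 1. Introduction

Consider the linear model
$$y_i=\mathbf x_i^T\beta^*+\varepsilon_i=\sum_{j=1}^G \mathbf x_{i(j)}^T\beta^*_{(j)}+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$
whose $p$ predictors form $G$ groups of sizes $p_j\le d$. Put $A=\{j:\beta^*_{(j)}\ne0\}$, $g=\max(|A|,1)$ and $p_0=\sum_{j\in A}p_j$. For fixed levels $0<\tau_1<\dots<\tau_K<1$, CQR (Koenker, 1984; Zou and Yuan, 2008) minimizes
$$\sum_{k=1}^K\sum_i\rho_{\tau_k}(y_i-b_k-\mathbf x_i^T\beta),\qquad \rho_\tau(t)=t\{\tau-I(t<0)\}.\tag{1.2}$$
The oracle estimator minimizes (1.2) over the groups in $A$ only.

Bang and Jhun (2013) added an adaptive sup-norm penalty to (1.2). Their Theorem 2 shows that, for fixed $p$ and $\beta^*$, the resulting estimator discards the irrelevant groups and has the limit law of the oracle. Its weights come from an unpenalized fit, so it is designed for $p<N$. Ciuperca (2019) let the number of groups grow in quantile regression. Gu and Zou (2020) and Moon and Zhou (2022) treated CQR with $p>N$ and ungrouped variables.

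In high dimensions, the strength of an oracle property is measured by how small $\vartheta^2=\min_{j\in A}\|\beta^*_{(j)}\|^2$ may be. For the least squares group lasso under a coherence condition, Lounici *et al.* (2011) need $\vartheta^2\gtrsim(d+\log G)/N$. For smoothed quantile regression, the two-stage method of Lv and Wang (2026) needs $\vartheta^2\gg gd\log p/N$ and an incoherence condition. Both requirements are at least $d/N$, the order of the squared error with which the oracle estimates one group.

Deciding whether a group is zero can be much easier than estimating it. In the Gaussian sequence model, which corresponds to an orthogonal design, chi-square statistics select groups at the order $(\sqrt{d\log G}+\log G)/N$ (Kolar *et al.*, 2011; Butucea *et al.*, 2023). We show that this order is attainable in (1.1) in polynomial time. The groups may be correlated, $p$ may be much larger than $N$, and the errors need no moments. The gain over $(d+\log G)/N$ is a factor of order $\sqrt{d/\log G}$ when $d\ge\log G$. We know of no earlier result of this strength for correlated designs with $p>N$, even for least squares with normal errors. Our estimator differs from that of Bang and Jhun, and our design is random.

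The method regresses CQR scores on the predictors and searches over models. The main difficulty is that each statistic has a null mean of order $d$, which must be removed with error $O(\sqrt{d\log G})$ in models chosen from the data. Differences of residual mean squares are quadratic forms of trace zero, so they remove this mean without a variance estimate. We add up these forms over the misclassified groups before applying concentration, which makes a union bound over models affordable.

Several ingredients are borrowed. Score tests for quantile regression go back to Gutenbrunner *et al.* (1993), and ranks serve as pseudo-responses in Rejchel and Bogdan (2020). Linearization under a Gaussian design is due to Brillinger (1982). Forward–backward search, continuation in the penalty level, and screening followed by cleaning appear in Zhang (2011), Jiao *et al.* (2017), and Wasserman and Roeder (2009), respectively.

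Section 2 defines the estimator and states its properties. Section 3 adds selection within groups, and Section 4 gives two examples. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Score-Selected Composite Quantile Regression (SSCQR)

### 2.1. The SSCQR estimator

Let $N=2n$, and split the sample into halves. Throughout, $\|\cdot\|$ is the Euclidean norm. Choose $L\ge2\max(1,\log G)$ and put
$$\lambda=\sqrt{dL}+L,\qquad \kappa=g(d+L).$$
The procedure uses two constants $C_1,C_2$ and a radius $r_n$, specified in Section 2.2. It does not use $g$.

**Step 1 (pilot).** On the first half, minimize (1.2) plus $C_1\sqrt{n(d+L)}\sum_j\|\beta_{(j)}\|$. Call the intercepts $\tilde b_k$. Let $T_0$ be the set of groups whose estimated norm exceeds $\sqrt{(d+L)/n}$. Let $\tilde\beta$ be the estimate with all other groups set to zero.

**Step 2 (search).** On the second half, form the scores
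$$a_i=\psi(y_i-\mathbf x_i^T\tilde\beta),\qquad \psi(e)=\frac1K\sum_{k=1}^K\{\tau_k-I(e\le\tilde b_k)\}.\tag{2.1}$$
Let $X$ be the design matrix of this half. For a set $T$ of groups, let $P_T$ be the projection onto the span of $\mathbf 1$ and the columns of $X_T$. Put $p_T=\sum_{j\in T}p_j$ and $\nu_T=n-1-p_T$. Only sets with $\nu_T\ge n/2$ are admitted; if $T_0$ is not admitted, we return $\hat A=\emptyset$. Define
$$H(T)=\frac n{\nu_T}\|(I-P_T)a\|^2.\tag{2.2}$$
We write $T\pm j$ for the addition or removal of group $j$. At level $\Lambda$, two moves are allowed:

- add $j\notin T$ if $H(T)-H(T+j)>2\Lambda$;
- delete $j\in T\setminus T_0$ if $H(T-j)-H(T)<\Lambda$.

Let $\Lambda_0=C_2\lambda$, and let $t_0\ge0$ be the least integer with $2^{t_0}\Lambda_0\ge n$. Start from $T_0$. For $\Lambda=2^{t_0}\Lambda_0,2^{t_0-1}\Lambda_0,\dots,\Lambda_0$ in turn, make moves in any order until none is allowed. Call the final set $\hat T$.

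**Step 3 (pruning).** For each $j\in T_0$ with $\|\tilde\beta_{(j)}\|\le r_n$, recompute (2.1) and (2.2) with $\tilde\beta_{(j)}$ replaced by zero. Call the result $H_j$. Mark $j$ if $H_j(\hat T-j)-H_j(\hat T)\le\Lambda_0$. Let $\hat A$ consist of the unmarked groups in $\hat T$.

**Step 4 (refit).** The estimator $\hat\beta$ minimizes (1.2) on the full sample, with the groups outside $\hat A$ set to zero. Ties are broken by minimizing $\sum_{k,i}(y_i-b_k-\mathbf x_i^T\beta)^2$. The oracle estimator $\hat\beta^{or}$ is defined in the same way with $A$ in place of $\hat A$.

### 2.2. Theoretical properties

Fix a constant $M\ge1$.

**Condition 1.** The errors are i.i.d. with distribution $F$ and independent of the predictors. For each $k$, there is $b_k^*$ with $F(b_k^*)=\tau_k$, and $F$ has a density $f\ge1/M$ on $[b_k^*-1/M,b_k^*+1/M]$.

**Condition 2.** The $\mathbf x_i$ are i.i.d. with mean zero and covariance $\Sigma\succeq M^{-2}I$, and $E\exp(u^T\mathbf x_i)\le\exp(M^2\|u\|^2/2)$ for all $u$.

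**Condition 3.** One of the following holds.

(i) The $\mathbf x_i$ are Gaussian and $n\ge C_4\kappa$. In this case we take $r_n=1$.

(ii) The density $f$ is $M$-Lipschitz on the intervals in Condition 1, and $n\ge C_4\kappa^2\log n$ with $n\geq 8$. In this case we take $r_n=(n\log n)^{-1/4}$.

No incoherence or irrepresentable condition is imposed. A relevant group may contain zero coefficients.

**Theorem 1.** (Exact group selection) *There are constants $C_1,\dots,C_4$ and $C$, depending only on $M$ and $\tau_1,\dots,\tau_K$, with the following property. If Conditions 1–3 hold and*
$$n\min_{j\in A}\|\beta^*_{(j)}\|^2\ge C_3\big(\sqrt{dL}+L\big),\tag{2.3}$$
*then $P(\hat A=A)\ge1-Ce^{-L/2}$.*

In the next theorem, $M$, $F$ and the levels are fixed. Everything else may depend on $n$.

**Theorem 2.** (Oracle property) *Suppose that the assumptions of Theorem 1 hold, $n\to\infty$ and $L\to\infty$.*

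*(a) Sparsity: $P(\hat A=A,\ \hat\beta=\hat\beta^{or})\to1$.*

*(b) Asymptotic normality: Suppose also that $f$ is continuous at each $b_k^*$. Assume either that $p_0$ is bounded, or that the predictors are Gaussian and $p_0/n\to0$. Then, for any nonzero nonrandom $w_n\in\mathbb R^{p_0}$,*
$$\frac{\sqrt N\,w_n^T(\hat\beta_A-\beta^*_A)}{(w_n^T\Sigma_{AA}^{-1}w_n)^{1/2}}\to_d N(0,\sigma^2_{CQR}),\qquad \sigma^2_{CQR}=\frac{\sum_{k,k'}(\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'})}{\{\sum_kf(b_k^*)\}^2}.$$

The order in (2.3) cannot be lowered, even if $F$, $\Sigma$ and $g$ are known.

**Theorem 3.** (Lower bound) *Let $\mathbf x_i\sim N(0,I)$, $\varepsilon_i\sim N(0,1)$ and $p_j=d$ for all $j$. Put $G'=G-g+1$. If $0<\vartheta\le1$ and*
$$N\vartheta^2\le\tfrac18\big(\sqrt{d\log G'}+\log G'\big),$$
*then for every selection rule $\hat A$ there is a $\beta^*$, with exactly $g$ nonzero groups and each of norm $\vartheta$, such that $P(\hat A=A)\le\sqrt2\,(G')^{-1/4}$.*

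For $G\to\infty$, $g\le G/2$ and $L=2\log G$, Theorems 1 and 3 match up to a constant factor.

### 2.3. Computing algorithm

Step 1 is a second-order cone program. Step 4 is a linear program, followed by a quadratic program if there are ties.

Since $|a_i|\le1$, we have $0\le H\le2n$. Every move at level $\Lambda$ decreases
$$H(T)+\tfrac32\Lambda|T|\tag{2.4}$$
by more than $\Lambda/2$. Because $|T|\le n/2$ and $\Lambda\ge1$, there are at most $6n$ moves at each of the $O(\log n)$ levels. Finding a move takes at most $G$ least squares fits, and Step 3 takes at most $2|T_0|$ more. The whole procedure therefore runs in polynomial time.

## 3. Two-Stage Score-Selected Composite Quantile Regression

Bang and Jhun (2013) also proposed a second stage, which removes irrelevant variables from the retained groups. Theorem 1 supplies a guarantee for such a stage.

Let $S$ be the set of nonzero coordinates of $\beta^*$, and let $s=|S|\ge1$. After computing $\hat A$, run Steps 1–4 again on the retained variables. Treat each variable as a group of size one, and replace $L$ by a nonrandom $L_2\ge2\max(1,\log p_0)$. Call the selected set $\hat S$.

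**Corollary 1.** *In addition to the assumptions of Theorem 1, suppose that Condition 3 holds with $\kappa$ replaced by $s(1+L_2)$, and that $n\min_{l\in S}|\beta_l^*|^2\ge2C_3L_2$. Then*
$$P(\hat A=A,\ \hat S=S)\ge1-Ce^{-L/2}-Ce^{-L_2/2}.$$
*If $L,L_2\to\infty$, then Theorem 2 holds for the two-stage estimator, with $S$ and $s$ in place of $A$ and $p_0$.*

Indeed, on $\{\hat A=A\}$ the second stage agrees with the procedure applied to the nonrandom set of columns belonging to $A$. These columns satisfy Condition 2, so Theorems 1 and 2 apply with $d=1$.

## 4. Examples

We illustrate the theorems analytically, with $L=2\log G$ and bounded $g$. The errors may be normal, $t$, Cauchy, lognormal or exponential.

### 4.1. Example 1

Let the predictors be Gaussian and satisfy Condition 2, with $G=N^2$ and $d=\lfloor N/\log N\rfloor$. Both parts of Theorem 2 hold once $\vartheta^2\ge CN^{-1/2}$. In contrast, $(d+\log G)/N$ is of order $1/\log N$. The proof of Theorem 2 shows that the oracle's squared error is also of order $1/\log N$. Thus the groups can be identified even when their coefficients are far smaller than the error with which the oracle estimates them.

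### 4.2. Example 2

Let $\mathbf x_i=\Gamma\mathbf e_i$, where $\mathbf e_i$ has independent random signs and the singular values of $\Gamma$ lie in $[1/M,M]$. Take $G=N$ and $d=\lfloor N^{2/5}\rfloor$. Condition 3(ii) holds for large $N$. The estimator then equals the oracle with probability tending to one once $\vartheta^2\ge CN^{-4/5}\sqrt{\log N}$, whereas $(d+\log G)/N$ is of order $N^{-3/5}$.

## 5. Concluding Remarks

We have shown that grouped CQR can have the oracle property at the signal strength needed to test a group, and that this order is optimal.

Several restrictions remain. The tuning constants depend on $M$ and have not been optimized. Deterministic designs, which Bang and Jhun (2013) allow in fixed dimension, are not covered. For non-Gaussian predictors we need $n\gtrsim\kappa^2\log n$, and we prove normality only for bounded $p_0$. The conditions of Lv and Wang (2026) allow errors that depend on the predictors, and their sample size requirement can be milder than Condition 3(ii). We do not know whether the testing threshold is attainable for all sub-Gaussian designs when $n$ is of order $\kappa$.

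## 6. Proofs of the Theorems

The constants $c,C>0$ depend only on $M$ and the levels, and may change from line to line. The constant $C_4$ is chosen last, so $n/\kappa$ may be taken as large as needed. We use four standard facts.

**(F1)** If $z\in\mathbb R^q$ satisfies $E\exp(u^Tz)\le\exp(\sigma^2\|u\|^2/2)$ for all $u$, then a $1/2$-net of the sphere gives $E\exp(t\|z\|)\le5^q\exp(2\sigma^2t^2)$ for $t>0$. Hence $\|z\|\le C\sigma\sqrt{q+t}$ with probability at least $1-e^{-t}$.

**(F2)** An $n\times q$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C(\sqrt q+\sqrt t)$ of $\sqrt n$, with probability at least $1-2e^{-t}$ (Vershynin, 2012, Theorem 5.39). Apply this to the rows $(1,\mathbf x_{iT}^T\Sigma_{TT}^{-1/2})$ and take a union bound over $T$. For any fixed $R'$ and large enough $C_4$, with probability at least $1-2e^{-L}$,
$$\frac{n\|v\|^2}{2M^2}\le\min_\alpha\|\alpha\mathbf1+Xv\|^2\le\|Xv\|^2\le2M^2n\|v\|^2\tag{6.1}$$
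for all $v$ supported on at most $R'g$ groups.

**(F3)** Let $\zeta$ have independent centered coordinates with bounded sub-Gaussian norms. For a fixed vector $w$ and matrix $B$, with probability at least $1-4e^{-t}$,
$$|w^T\zeta|\le C\|w\|\sqrt t,\qquad|\zeta^TB\zeta-E\zeta^TB\zeta|\le C(\|B\|_F\sqrt t+\|B\|_{op}t).$$
The second bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F4)** Let $\sigma_i$ be independent random signs, let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $\Phi$ be convex and increasing. Then, for suprema over any bounded set of vectors $(t_i)$,
$$E\Phi\Big(\tfrac12\sup\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big)\le E\Phi\Big(\sup\Big|\sum_i\sigma_it_i\Big|\Big)$$
(Ledoux and Talagrand, 1991, Theorem 4.12). We combine this with the usual symmetrization inequality.

The first lemma follows the approach of Belloni and Chernozhukov (2011) and Kato (2011).

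**Lemma 1.** *For a suitable $C_1$, with probability at least $1-Ce^{-L}$,*
$$\|\tilde\beta-\beta^*\|+\max_k|\tilde b_k-b_k^*|\le C\sqrt{\kappa/n}\qquad\text{and}\qquad|T_0|\le Cg.$$

**Proof.** Let $\mathcal L(u,v)$ be the first-half loss at $(b^*+u,\beta^*+v)$ minus the loss at $(b^*,\beta^*)$. Put
$$\psi_{ik}=\tau_k-I(\varepsilon_i\le b_k^*),\qquad z_0=\Big(\sum_i\psi_{ik}\Big)_{k\le K},\qquad z=\sum_{i,k}\psi_{ik}\mathbf x_i,$$
and let $\lambda_1=C_1\sqrt{n(d+L)}$. By (F1), we can choose $C_1$ so that $\|z_0\|$ and all $\|z_{(j)}\|$ are at most $\lambda_1/2$, with probability at least $1-Ce^{-L}$. Convexity gives $\mathcal L(u,v)\ge-u^Tz_0-v^Tz$.

Let $\mathcal C$ be the convex set of $(u,v)$ at which the penalized objective is no larger than at $(0,0)$. On $\mathcal C$,
$$\sum_{j\notin A}\|v_{(j)}\|\le\|u\|+3\sum_{j\in A}\|v_{(j)}\|.$$
So the points of $\mathcal C$ with norm $r$ lie in
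$$\Theta_r=\Big\{\|(u,v)\|=r,\ \ \|u\|+\sum_j\|v_{(j)}\|\le6\sqrt g\,r\Big\}.$$

For each $k$, apply symmetrization and (F4) with $\Phi$ exponential. The resulting linear process is bounded on $\Theta_r$ by $6\sqrt g\,r$ times the maximum of $|\sum_i\sigma_i|$ and the $\|\sum_i\sigma_i\mathbf x_{i(j)}\|$. By (F1) and Chernoff's bound,
$$\sup_{\Theta_r}|\mathcal L-E\mathcal L|\le Cr\sqrt{n\kappa}$$
with probability at least $1-Ce^{-L}$.

Put $t_k=u_k+\mathbf x^Tv$. For $r\le1$, Condition 1 and the Paley–Zygmund inequality give
$$E\mathcal L=n\sum_kE\int_0^{t_k}\{F(b_k^*+w)-\tau_k\}\,dw\ge\frac n{2M}\sum_kE\min(t_k^2,M^{-2})\ge cnr^2.$$
The penalty decreases by at most $\lambda_1\sqrt g\,r$. Hence $\mathcal C$ misses the sphere of radius $r=C\sqrt{\kappa/n}$ for large $C$. Since $\mathcal C$ is convex and contains zero, it lies inside that sphere.

At most $r^2n/(d+L)\le Cg$ irrelevant groups survive thresholding. Thresholding increases the error by at most $\sqrt{\kappa/n}$. □

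Now consider the second half. Let $B$ be a linear combination of $I$ and the $P_T$ with nonrandom coefficients, and let $h\ge1$ be an integer. Write $\|\cdot\|_*$ for the nuclear norm. Call $(B,h)$ *regular* if
$$B\mathbf1=0,\qquad\operatorname{tr}B=0,\qquad\|B\|_{op}\le4M^4,\qquad\|B\|_*\le4hd.$$
Regularity depends only on $X$, and it implies $\|B\|_F^2\le Chd$.

**Lemma 2.** *Fix $\tilde b_k$ with $|\tilde b_k-b_k^*|\le1/(2M)$, a vector $\delta$ with $\|\delta\|\le2r_n$, and a finite family $\mathcal B$ of pairs $(B,h)$. Put $a_i=\psi(\varepsilon_i+\mathbf x_i^T\delta)$. Outside an event of probability at most $Ce^{-L}+C\sum_{\mathcal B}e^{-hL}$, there is a number $\mu$ such that, with $\eta=\mu X\delta$:*

*(a) $\mu\ge c$ if $n\|\delta\|^2\ge CL$;*

*(b) every regular pair in $\mathcal B$ satisfies*
$$|a^TBa-\eta^TB\eta|\le C\|B\eta\|\sqrt{hL}+Ch\lambda.\tag{6.2}$$

**Proof.** Put $Z=X\delta$.

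*Under Condition 3(i).* Assume first that $\delta\ne0$. Let $\Pi$ project onto the orthogonal complement of $\mathbf1$ and $Z$, and let $Z_c$ be the centered version of $Z$. Then
$$a=\bar a\mathbf1+\mu_0Z_c+\Pi a,\qquad\mu_0=Z_c^Ta/\|Z_c\|^2.$$
Write $X=Zw^T+W$ with $w=\Sigma\delta/(\delta^T\Sigma\delta)$. The matrix $W$ has i.i.d. centered Gaussian rows and is independent of $(Z,\varepsilon)$.

Given the data, draw $O$ uniformly from the orthogonal matrices that fix $\mathbf1$ and $Z$. Conditionally on $(Z,\varepsilon,O)$, the matrix $OW$ has the law of $W$. Hence $X'=OX$ is independent of $O$ given $(Z,\varepsilon)$, and $X'\delta=Z$.

Since $a$ is a function of $(Z,\varepsilon)$, the vector $O\Pi a$ is uniform on a sphere in the range of $\Pi$, conditionally on $(X',\varepsilon)$. On an enlarged probability space it equals $\sigma\Pi\zeta$, where $\zeta\sim N(0,I_n)$ is independent of $(X',\varepsilon)$ and $\sigma=\|\Pi a\|/\|\Pi\zeta\|$. Therefore, for some scalar $\alpha$,
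$$Oa=\alpha\mathbf1+\mu Z+\sigma\zeta,\qquad\mu=\mu_0-\sigma Z_c^T\zeta/\|Z_c\|^2.$$
Because $\|a\|\le\sqrt n$, we have $\sigma\le2$ with probability at least $1-e^{-L}$.

Replacing $(X,a)$ by $(X',Oa)$ replaces $B$ by $B'=OBO^T$. It changes neither regularity nor any term of (6.2). For a regular pair,
$$a^TBa-\eta^TB\eta=2\sigma\mu Z^TB'\zeta+\sigma^2\zeta^TB'\zeta.$$
Condition on $X'$ and apply (F3) with $t=hL$. Since $\operatorname{tr}B'=0$, this gives (b).

For (a), monotonicity of $\psi$ and Condition 1 give
$$\operatorname{Cov}(Z_1,a_1)=\frac1K\sum_kE\big[Z_1\{F(\tilde b_k)-F(\tilde b_k-Z_1)\}\big]\ge\frac1ME\Big[|Z_1|\min\Big(|Z_1|,\frac1{2M}\Big)\Big]\ge c\|\delta\|^2.$$
Now $Z_c^Ta=\sum_iZ_i(a_i-Ea_1)-(\bar a-Ea_1)\sum_iZ_i$, and the summands have sub-Gaussian norm at most $C\|\delta\|$. So, with probability at least $1-Ce^{-L}$,
$$Z_c^Ta\ge cn\|\delta\|^2-C\|\delta\|\sqrt{nL},\qquad|Z_c^T\zeta|\le C\|Z_c\|\sqrt L,\qquad c\le\frac{\|Z_c\|^2}{n\|\delta\|^2}\le C.$$
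These bounds imply (a). If $\delta=0$, use the same rotation argument with only $\mathbf1$ fixed, and take $\mu=1$.

*Under Condition 3(ii).* With probability at least $1-Ce^{-L}$, we have $\max_iZ_i^2\le Cr_n^2L\log n$ and $\|Z\|^2\le Cnr_n^2$. By the choice of $r_n$ and the sample size condition,
$$\max_iZ_i^2\le\frac C{\sqrt{C_4}}\,\frac L{d+L},\qquad\sum_iZ_i^4\le CL.\tag{6.3}$$
In particular, $\max_i|Z_i|\le1/(2M)$. Condition on such an $X$, and put $\mu=K^{-1}\sum_kf(\tilde b_k)$. Then $\mu\ge1/M$, which gives (a).

The Lipschitz condition gives $E\psi(\varepsilon+t)=E\psi(\varepsilon)+\mu t+O(t^2)$ for $|t|\le1/(2M)$. Thus
$$a=\alpha\mathbf1+\eta+e+\xi,$$
where $e$ is a function of $X$ with $\|e\|^2\le CL$. The $\xi_i$ are conditionally independent, centered and bounded by 2.

The event $\psi(\varepsilon+t)\ne\psi(\varepsilon)$ has probability at most $C|t|$. So the variance of $\xi_i$ differs from $\operatorname{Var}\psi(\varepsilon)$ by at most $C|Z_i|$. As $\operatorname{tr}B=0$ and $\sum_i|B_{ii}|\le\|B\|_*$, (6.3) gives
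$$|E(\xi^TB\xi\mid X)|\le Chd\sqrt{L/d}\le Ch\lambda.$$
By (F3) with $t=hL$,
$$|\xi^TB\xi|\le Ch\lambda,\qquad|\eta^TB\xi|\le C\|B\eta\|\sqrt{hL},\qquad|e^TB\xi|\le ChL.$$
Finally, $|e^TB\eta|\le C\|B\eta\|\sqrt L$ and $|e^TBe|\le CL$. Adding these bounds proves (b). □

**Proof of Theorem 1:**

Condition on a first half for which Lemma 1 holds. Put $U=T_0\cup A$ and $\delta=\beta^*-\tilde\beta$. Then $\delta$ is supported on $U$, and $\delta_{(j)}=\beta^*_{(j)}$ for $j\notin T_0$. For large $C_4$, we also have $\|\delta\|\le r_n$ and $|\tilde b_k-b_k^*|\le1/(2M)$.

For a set $T\supset T_0$, write
$$D=U\setminus T,\qquad J=T\setminus U,\qquad h=|D|+|J|.$$
Note that $D\subset A$, so $|D|\le g$. Let $\mathcal T$ be the class of $T\supset T_0$ with $|J|\le Rg$, where $R$ is fixed in Part 3. For large $C_4$, all sets with at most $|U|+Rg$ groups are admitted. We work on the event that (6.1) holds for all of them.

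*Part 1: three inequalities.* For $j\notin T$, define
$$B(j,T)=P_{T+j}-P_T-\frac{p_j}{\nu_T}(I-P_T),\qquad Q(j,T)=a^TB(j,T)a.$$
Direct calculation gives
$$H(T)-H(T+j)=\frac n{\nu_{T+j}}\,Q(j,T),\qquad1\le\frac n{\nu_{T+j}}\le2.\tag{6.4}$$
For $T\in\mathcal T$ with $T\ne U$, put
$$B_1=\sum_{j\in D}B(j,T),\qquad B_2=\sum_{j\in J}B(j,T-j),\qquad B_3=\frac n{\nu_T}(I-P_T)-\frac n{\nu_U}(I-P_U).$$
Each has trace zero and annihilates $\mathbf1$ and the columns of $X_{T\cap U}$. We check that each is regular with index $h$.

Let $\tilde X=(I-P_T)X_D$. By (6.1), the eigenvalues of $\tilde X^T\tilde X$ and of its diagonal blocks lie in $[n/(2M^2),2M^2n]$. Hence, for every $v$,
$$\frac{\|\tilde X^Tv\|^2}{2M^2n}\le\sum_{j\in D}\|(P_{T+j}-P_T)v\|^2\le4M^4\|v\|^2.\tag{6.5}$$
Next, write $P_Tv=\alpha\mathbf1+X_T\gamma$. Then $(P_T-P_{T-j})v=(I-P_{T-j})X_{(j)}\gamma_{(j)}$, so
$$\sum_{j\in J}\|(P_T-P_{T-j})v\|^2\le2M^2n\|\gamma\|^2\le4M^4\|v\|^2.$$
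Thus $B_1$ and $B_2$ are each a difference of two positive semidefinite matrices, with operator norms at most $4M^4$ and traces at most $hd$. They are therefore regular.

Clearly $\|B_3\|_{op}\le2$. Also,
$$B_3=\frac n{\nu_T}(P_U-P_T)+\frac{n(\nu_U-\nu_T)}{\nu_T\nu_U}(I-P_U).$$
Comparing both projections with $P_{T\cap U}$ shows that $\|P_U-P_T\|_*\le hd$. Since $|\nu_U-\nu_T|\le hd$, we get $\|B_3\|_*\le4hd$.

There are at most $G^h$ sets $T$ with a given $h$, and $G\le e^{L/2}$. So Lemma 2 applies to all these matrices at once, with failure probability at most $Ce^{-L/2}$.

Put $\theta=\mu\delta$ and $V=n\|\theta_D\|^2$. For each of the three matrices, $B\eta=BX_D\theta_D$. Hence $\|B\eta\|\le C\sqrt V$ and $|\eta^TB\eta|\le CV$. Since $\tilde X^T\eta=\tilde X^T\tilde X\theta_D$, (6.5) gives
$$\eta^TB_1\eta\ge\frac V{8M^6}-\frac{4M^2gd}nV\ge cV.$$
Moreover, $\eta^TB_3\eta\ge\|\tilde X\theta_D\|^2\ge cV$.

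Insert these bounds into (6.2), and use $C\sqrt{VhL}\le cV/2+C'hL$. We obtain constants $c_5\le1\le C_5$, independent of $R$, such that for all $T\in\mathcal T$,
$$\sum_{j\in D}Q(j,T)\ge c_5V-C_5h\lambda,\tag{6.6}$$
$$\sum_{j\in J}Q(j,T-j)\le C_5V+C_5h\lambda,\tag{6.7}$$
$$-C_5h\lambda\le H(T)-H(U)\le C_5V+C_5h\lambda.\tag{6.8}$$
For $T=U$ these are trivial. We take $C_5$ to be at least the constant in (6.2), and set $C_2=8C_5^2/c_5$.

*Part 2: sets at which the search stops.* Suppose that $T\in\mathcal T$ allows no move at a level $\Lambda\ge\Lambda_0$. By (6.4), $Q(j,T)\le2\Lambda$ for $j\in D$, and $Q(j,T-j)\ge\Lambda/2$ for $j\in J$. So (6.6) and (6.7) give
$$c_5V\le2\Lambda|D|+C_5h\lambda,\qquad\frac\Lambda2|J|\le C_5V+C_5h\lambda\le\frac{2C_5}{c_5}\Lambda|D|+\frac\Lambda4h.$$
Consequently, for a constant $C_6$ independent of $R$,
$$|J|\le C_6|D|,\qquad V\le C_6\Lambda|D|.\tag{6.9}$$

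*Part 3: the search never leaves $\mathcal T$.* At the top level, $T_0$ allows no move, because $0\le H\le2n\le2\Lambda$. Suppose that level $\Lambda\ge2\Lambda_0$ has ended at a set in $\mathcal T$. By (2.4), every move at level $\Lambda/2$ decreases
$$\Psi(T)=H(T)-H(U)+\tfrac34\Lambda(|J|-|D|).$$
We have $C_5h\lambda\le\Lambda h/4$. So (6.8) and (6.9) bound the starting value of $\Psi$ by $C_7\Lambda g$, where $C_7=C_5C_6+C_6+1$. For any $T\in\mathcal T$, (6.8) also gives
$$\Psi(T)\ge\tfrac12\Lambda|J|-\Lambda g.$$
Every visited set in $\mathcal T$ therefore has $|J|\le2(C_7+1)g$. Take $R=2C_7+3$. A move changes $|J|$ by at most one, so the next set is again in $\mathcal T$. By induction, the whole search stays in $\mathcal T$.

In particular, (6.9) holds for $\hat T$ with $\Lambda=C_2\lambda$. Suppose that $D\ne\emptyset$. Then $n\|\delta\|^2\ge C_3L$ by (2.3), so $\mu\ge c$ by Lemma 2(a). Hence $V\ge c^2C_3\lambda|D|$, which contradicts (6.9) for large $C_3$. Thus $D=\emptyset$, and (6.9) then gives $J=\emptyset$. We conclude that $\hat T=U$.

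*Part 4: pruning.* Let $j\in T_0$. If $\|\tilde\beta_{(j)}\|>r_n$, then $j\in A$ because $\|\delta\|\le r_n$, and $j$ is correctly kept.

Otherwise, the scores in Step 3 correspond to the vector $\delta^j$ obtained from $\delta$ by replacing block $j$ with $\beta^*_{(j)}$. This vector is determined by the first half, is supported on $U$, and has norm at most $2r_n$. Apply Lemma 2 to $\delta^j$ and the single regular pair $(B(j,U-j),1)$. A union bound over $j$ costs at most $CGe^{-L}\le Ce^{-L/2}$.

If $j\notin A$, then $B(j,U-j)\eta=0$. By (6.2) and (6.4),
$$H_j(U-j)-H_j(U)\le2C_5\lambda\le\Lambda_0,$$
so $j$ is marked.

If $j\in A$, then $n\|\delta^j\|^2\ge C_3L$, so $\mu\ge c$. The argument for (6.6), with $T=U-j$ and $D=\{j\}$, gives
$$H_j(U-j)-H_j(U)\ge(c_5c^2C_3-C_5)\lambda>\Lambda_0$$
for large $C_3$. So $j$ is kept. Therefore $\hat A=A$. □

**Proof of Theorem 2:**

Part (a) follows from Theorem 1. It remains to prove (b) for $\hat\beta^{or}$.

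By equivariance, we may use only the relevant predictors and assume that their covariance is $I_{p_0}$ and that $\|w_n\|=1$. Their sub-Gaussian constant is then at most $M^2$. Define $\mathcal L$, $z_0$ and $z$ as in Lemma 1, now on all $N$ observations. Put $r=\sqrt{p_0/N}$, so that $r\to0$, and $t_{ik}=u_k+\mathbf x_i^Tv$. Knight's (1998) identity gives
$$\mathcal L(u,v)=-u^Tz_0-v^Tz+\sum_{i,k}\varphi_{ik}(t_{ik}),$$
where
$$\varphi_{ik}(t)=\int_0^t\{I(\varepsilon_i\le b_k^*+w)-I(\varepsilon_i\le b_k^*)\}\,dw.$$
Each $\varphi_{ik}$ is 1-Lipschitz and satisfies $0\le\varphi_{ik}(t)\le(|t|-|\varepsilon_i-b_k^*|)_+$. We claim that, for every fixed $C_0$ and each $k$,
$$\sup_{\|(u,v)\|\le C_0r}\Big|\sum_i\varphi_{ik}(t_{ik})-\frac N2f(b_k^*)(u_k^2+\|v\|^2)\Big|=o_P(p_0).\tag{6.10}$$
Fix a small $\alpha>0$, and split the sum according to whether $|\varepsilon_i-b_k^*|\le\alpha$. Let $\pi_\alpha$ be the probability of this event.

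For the part with $|\varepsilon_i-b_k^*|\le\alpha$, symmetrization and (F4) bound the expected uniform deviation from the mean by
$$4C_0r\sqrt{N\pi_\alpha(p_0+1)}\le CC_0p_0\sqrt{\pi_\alpha}.$$
Given $t_{ik}=t$, the mean of one term is $f(b_k^*)t^2/2+o(t^2)$ as $t\to0$, and it is at most a constant times $t^2$ for all $t$. The fourth moments of $t_{ik}/r$ are uniformly bounded. So the mean of this part is the quadratic in (6.10) plus $o(p_0)$, uniformly.

For large $N$, the other part is nonnegative and at most
$$\sum_i(|\mathbf x_i^Tv|-\alpha/2)_+=\max_{\omega\in\{-1,0,1\}^N}\Big\{v^T\sum_i\omega_i\mathbf x_i-\frac\alpha2\sum_i|\omega_i|\Big\}.$$
At most $(6N/m)^m$ vectors $\omega$ have $m\ge1$ nonzero entries. Apply (F1) to each with $t=2m\log(6N/m)$. With probability tending to one, all of them satisfy
$$\Big\|\sum_i\omega_i\mathbf x_i\Big\|\le C\sqrt{mp_0}+Cm^{3/4}N^{1/4}.$$
Maximizing over $m$ bounds this part by $O(r^2p_0/\alpha+r^4N/\alpha^3)=o(p_0)$. Letting $\alpha\to0$ proves (6.10).

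The approximating quadratic has curvature of order $N$. Its minimizer is $O_P(r)$, with slope component $\bar v=z/\{N\sum_kf(b_k^*)\}$. For any fixed $\epsilon>0$, (6.10) shows that, with probability tending to one, $\mathcal L$ is larger on the sphere of radius $\epsilon r$ around this minimizer than at its center. By convexity,
$$\hat v:=\hat\beta_A^{or}-\beta_A^*=\bar v+o_P(r).\tag{6.11}$$
If $p_0$ is bounded, (6.11) and Lyapunov's central limit theorem give (b).

Suppose that the predictors are Gaussian and $p_0\to\infty$. Given the errors, $z\sim N\big(0,\sum_i(\sum_k\psi_{ik})^2I_{p_0}\big)$. So (6.11) yields
$$N\|\hat v\|^2/p_0\to_P\sigma^2_{CQR}.$$
As in El Karoui *et al.* (2013), rotation equivariance makes $\hat v$ spherically symmetric; our rule for ties preserves this property. Hence $\sqrt{p_0}\,w_n^T\hat v/\|\hat v\|\to_dN(0,1)$, and (b) follows. Passing to subsequences covers the remaining Gaussian cases. □

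**Proof of Theorem 3:**

We use the second moment method, as in Ingster *et al.* (2010). Fix the coefficients of $g-1$ groups, each with norm $\vartheta$, and subtract their contribution from the responses. For each of the other $G'$ groups $j$, let $\mathbb P_j$ be the mixture in which $\beta_{(j)}$ is uniform on $\{\pm\vartheta/\sqrt d\}^d$ and the remaining groups vanish. Under $\mathbb P_0$, let the responses be $N(0,1+\vartheta^2)$ and independent of the predictors.

Let $\ell_\beta$ be the likelihood ratio of one observation with respect to $\mathbb P_0$. For $\beta,\beta'$ of norm $\vartheta$, Mehler's expansion gives
$$E_0\,\ell_\beta\ell_{\beta'}=\Big(1-\frac{\beta^T\beta'}{1+\vartheta^2}\Big)^{-1}\le\exp(2|\beta^T\beta'|),$$
where the inequality uses $\vartheta\le1$. With $Y_d$ a sum of $d$ independent random signs, it follows that
$$E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2\le E\exp\Big(\frac{2N\vartheta^2|Y_d|}d\Big)\le\min\big\{2e^{2N^2\vartheta^4/d},\ e^{2N\vartheta^2}\big\}\le2\sqrt{G'}.$$
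The last step holds because $N\vartheta^2\le\frac14\max(\sqrt{d\log G'},\log G')$.

Let $\mathcal E_j$ be the event that $\hat A$ consists of $j$ and the $g-1$ fixed groups. These events are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$\frac1{G'}\sum_j\mathbb P_j(\mathcal E_j)\le\frac{(2\sqrt{G'})^{1/2}}{G'}\sum_j\mathbb P_0(\mathcal E_j)^{1/2}\le\sqrt2\,(G')^{-1/4}.$$
Some coefficient vector in one of the mixtures has success probability no larger than this average. □
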